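\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\rate}{\mathfrak{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Regret of Contextual Linear Bandits with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear bandit with memory, the reward of an action depends on the $m$ actions that precede it. For a fixed action set, memory is known to add only a lower-order term to the regret. We study the contextual problem, where the $K$ available actions are redrawn at each round from an unknown distribution on an arbitrary space. In dimension $d$, and for every horizon $T\ge\max\{d^2,2m^2\log K\}$, we prove that the minimax regret against the optimal online policy is
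\[
\sqrt{dT\min\{d,\,m\log K\}}\;+\;m\sqrt{T\log K}
\]
up to powers of $\log T$. Contexts thus move the memory size into the leading term. The upper bound holds for every bounded memory map and needs no regularity of the contexts. Its main tools are a value iteration that serves infinitely many states with one sample of contexts, and a randomized exploration scheme analyzed by convexity. The second term is unavoidable even when the reward function is known. We also obtain it inside the rotting model of Clerici, Laforgue and Cesa-Bianchi, for strong rotting and large action sets.
\end{abstract}

\section{Introduction}

Two things change while a user interacts with a recommender. The user tires of what was recently shown, and the pool of candidate items is renewed. Linear bandits with memory (LBM), introduced by Clerici, Laforgue and Cesa-Bianchi \cite{clerici}, describe the first effect. The expected reward of $a_t\in\R^d$ is
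\begin{equation}\label{eq:lbm}
\Big\langle a_t,\Big(I_d+\sum_{s=1}^m a_{t-s}a_{t-s}^\top\Big)^{\gamma}\theta^*\Big\rangle ,
\end{equation}
where $\gamma<0$ gives rotting rewards and $\gamma>0$ rising ones. For a fixed action set, their $T^{3/4}$ regret bound was improved to $\sqrt T$ in \cite{ann}. Liu and Jia \cite{liu} then showed that the minimax regret over bounded memory maps is $\tilde\Theta(d\sqrt T+dm)$. In that setting the cost of memory is additive.

The second effect is the subject of contextual bandits. Remark~1 of \cite{clerici} proposes to combine the two, and suggests that the same analysis applies. However, the algorithms of \cite{clerici,ann,liu} all plan with exact knowledge of the future action sets. When these sets are revealed one at a time, no policy can compete with the best action sequence (Proposition~\ref{prop:hindsight}). The natural benchmark is then the best online policy that knows the environment. To match it, the learner must decide whether to consume an item now or to save the user's interest for one that may come later. This depends on the law of the contexts, which the optimal policy can ignore when there is no memory.

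In this work we determine the minimax regret of this problem. It is, up to powers of $\log T$,
\begin{equation}\label{eq:rate}
\rate=\sqrt{dT\min\{d,\,m\log K\}}+m\sqrt{T\log K}.
\end{equation}
The first term is the cost of learning $\theta^*$, and equals the rate of a memoryless problem with $K^m$ actions. The second is the cost of learning what the future will offer. Neither term depends on the size of the context space, although the last $m$ contexts are part of the state.

\paragraph{Contributions.}
\begin{itemize}
\item We give an algorithm with regret $O(\rate\log^3T)$ for every context distribution and every bounded memory map (Theorem~\ref{thm:upper}). To our knowledge, no sublinear bound was established for contextual LBMs before.
\item We prove a matching lower bound, jointly in $d$, $m$, $K$ and $T$ (Theorem~\ref{thm:lower}).
\item We show that the term $m\sqrt{T\log K}$ already arises in model \eqref{eq:lbm}, with $\theta^*$ known and no noise (Theorem~\ref{thm:rotting}). In particular, the guarantee of \cite{clerici}, which is uniform over action sets and rotting exponents, has no contextual analogue.
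\end{itemize}

\paragraph{Related works.}
Without memory, linear contextual bandits have rate $\sqrt{dT\min\{d,\log K\}}$ up to logarithms \cite{abbasi,li,zhang}, and an unknown context distribution costs almost nothing \cite{hanna}. Tallying bandits \cite{malik} have finite memory and a fixed set of arms. Our problem is a Markov decision process (MDP) with exogenous inputs. Guarantees for such processes have been given in terms of the dimension of the input space \cite{wan}, or for tabular models \cite{maran,pla}. Here both the inputs and the states range over arbitrary spaces, and the rewards are learned from bandit feedback.

For finite average-reward MDPs with a generative model, the optimal dependence on the span of the value function is known, for model-based \cite{zurek} and model-free \cite{zurek2} methods. Our planner builds on variance-reduced value iteration \cite{sidford}, in particular on recursive estimates with truncated steps \cite{jin} (see also \cite{lee}), and on binary-tree aggregation \cite{dwork}. Our exploration scheme combines optimism \cite{abbasi}, Gaussian perturbations \cite{abeille}, the blocks of \cite{clerici,ann}, and a recursion over phases in the style of \cite{agarwal}. A convex comparison between reward noise and Gaussian perturbations is also used in \cite{randomized} for memoryless linear bandits.

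\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, $\|x\|_V^2=x^\top Vx$, and $\mathcal B_d$ for the Euclidean unit ball. The symbol $\log$ is the base-two logarithm. Constants in $O$ and $\Omega$ are universal, and a tilde hides logarithmic factors.

\section{Model}

Let $d,m\ge1$ and $K,T\ge2$. Contexts $c_1,c_2,\dots$ are drawn independently from an unknown law $\nu$ on a measurable space $\mathcal C$. At round $t$ the learner observes $c_t$ and picks $k_t\in[K]$. The \emph{state} $s_t\in\mathcal S=(\mathcal C\times[K])^m$ lists the last $m$ context--action pairs, and we write $s_{t+1}=s_t\oplus(c_t,k_t)$. The initial state is known. An empty memory is represented by a dummy context. The learner receives
\[
y_t=\ip{\phi_t}{\theta^*}+\eta_t,\qquad \phi_t=\phi(s_t,c_t,k_t),
\]
where $\phi$ is a known measurable map into $\mathcal B_d$ and $\theta^*\in\mathcal B_d$ is unknown. The $\eta_t$ are centered and $1$-sub-Gaussian. They are independent of each other, of the contexts, and of the learner's internal randomness.

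Let $\OPT$ be the largest expected total reward of a policy that knows $(\nu,\theta^*)$ and sees the contexts one at a time. The regret is $\OPT-\E\sum_{t\le T}y_t$.

\begin{example}[Rotting and rising]\label{ex:lbm}
Let the context be a set $\mathcal A_t\subset\mathcal B_d$ of at most $K$ vectors, and let $k_t$ select $a_t\in\mathcal A_t$. With $R=(m+1)^{\gamma^+}$, model \eqref{eq:lbm} with rewards divided by $R$ corresponds to $\phi_t=R^{-1}(I_d+\sum_sa_{t-s}a_{t-s}^\top)^\gamma a_t$. The bounded memory maps of \cite{liu} are covered in the same way.
\end{example}

If $\nu$ is a point mass, $\OPT$ is the value of the best action sequence, as in \cite{clerici}. In general, the value of the best sequence in hindsight cannot be attained. Proofs not given in the text are in the appendix.

\begin{proposition}\label{prop:hindsight}
Consider \eqref{eq:lbm} with $d=m=1$, $\gamma=-2$ and $\theta^*=1$. Let $\mathcal A_t$ be $\{0\}$ or $\{0,1\}$ with equal probability. The expected reward of the best sequence in hindsight is at least $\OPT+(T-4)/64$.
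\end{proposition}

\section{Regret Analysis}

We first approximate the optimal policy for a known reward, using a sample of contexts. We then use this procedure to learn $\theta^*$. The section ends with the lower bounds.

\subsection{Approximation}

For a bounded measurable reward $r(s,c,k)$, the Bellman operator is
\[
\T U(s)=\E_{c\sim\nu}\max_k\big\{r(s,c,k)+U(s\oplus(c,k))\big\}.
\]
The optimal value over $n$ rounds is $W_n=\T^n0$.

\begin{lemma}\label{lem:gain}
Suppose that $r$ takes values in an interval of length $D$.
\begin{enumerate}
\item[(i)] We have $\sup W_n-\inf W_n\le mD$, and there is a number $G(r)$ such that $|W_n-nG(r)|\le mD$ for all $n$.
\item[(ii)] For every $g<G(r)$ there is a measurable $h^\circ\colon\mathcal S\to[-mD,0]$ with $\T h^\circ\ge h^\circ+g$.
\item[(iii)] For every bounded reward $r'$ we have $|G(r)-G(r')|\le\E\max|r-r'|$. The expectation is over $m+1$ independent contexts, and the maximum is over the $K^{m+1}$ choices of actions for them.
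\end{enumerate}
\end{lemma}

If $\T h\ge h+g$ for a bounded $h$, the policy that is greedy for $h$ earns at least $g$ per round in the long run. Our goal is to build such a function from $n$ contexts. Running $J$ steps of value iteration, each on $n/J$ fresh contexts, leads to errors of order $1/J+\sqrt{J/n}$, and hence to a regret bound of order $T^{2/3}$. Instead, we let the iterates move very slowly and estimate their changes along a binary tree.

\paragraph{The planner.}
Fix a reward $r$ with values in $[0,1]$, a target $g\in[0,1]$, a confidence level $\iota\ge1$, and $J=2^\Lambda$ for an integer $\Lambda\ge1$. Set
\[
u=8m/J,\qquad \lambda=\sqrt{u\iota},\qquad\text{and assume that }17\lambda\Lambda\le1/2 .
\]
We define $0=U_0\ge U_1\ge\dots\ge U_J$, together with upper estimates $\hat T_j$ of $\T U_j$. Write $\Psi_j(s,c)=\max_k\{r(s,c,k)+U_j(s\oplus(c,k))\}$.

The estimate $\hat T_0(s)$ is $\lambda$ plus the average of $\Psi_0(s,\cdot)$ over $J$ fresh contexts. For $1\le j<J$, let $w$ be the largest power of two dividing $j$. Take a batch $\mathcal D_j$ of $w$ fresh contexts and set
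\begin{equation}\label{eq:tree}
\hat T_j(s)=\hat T_{j-w}(s)+\lambda-\frac1w\sum_{c\in\mathcal D_j}\Big(Z(c)-\frac{\lambda\,(Z(c)-z)^2}{wu}\Big),
\end{equation}
where $Z(c)=\Psi_{j-w}(s,c)-\Psi_j(s,c)$ and $z=U_{j-w}(s)-U_j(s)$. All states share the same batches. The iterates are
\begin{equation}\label{eq:update}
U_{j+1}(s)=U_j(s)-u\,\ind\big\{\hat T_j(s)<U_j(s)+g\ \text{ and }\ U_j(s)>-2m\big\}.
\end{equation}
A state is \emph{flagged} if $U_J(s)=-2m$. This is evidence that the target is too high.

Finally, let $j_\ell=2^\ell\lfloor j/2^\ell\rfloor$ and
\[
\Phi_{\ell,j}=2U_{j_{\ell+1}}-\frac{(U_{j_{\ell+1}}-U_{j_\ell})^2}{2^\ell u},\qquad
F_j=U_j+ju-3\lambda\sum_{\ell=0}^{\Lambda-1}\big(\Phi_{\ell,j}+5uj_\ell\big).
\]
The output is $h=\max_{0\le j<J}F_j$. The planner uses $J+\Lambda J/2\le\Lambda J$ contexts. The sampling error in \eqref{eq:tree} can be large at some states, and the quadratic corrections $\Phi_{\ell,j}$ are there to absorb it.

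\begin{proposition}\label{prop:planner}
The function $h$ takes values in $[0,8m]$. For every fixed state $s$, the following hold.
\begin{enumerate}
\item[(i)] With probability at least $1-2Je^{-\iota}$,
\[
\T h(s)\ge h(s)+g\,\ind\{s\text{ is not flagged}\}-17\lambda\Lambda .
\]
\item[(ii)] If $g+u<G(r)$, then $s$ is flagged with probability at most $4J^2e^{-\iota}$.
\end{enumerate}
\end{proposition}

The error is of order $\Lambda\sqrt{m\iota/J}$, although $h$ has range of order $m$. A union bound over $\mathcal S$ is impossible, but we do not need one. Once the last $m$ contexts are drawn, the learner can only be in one of $K^m$ states. It is therefore enough to take $\iota$ of order $m\log K$.

\begin{proposition}\label{prop:library}
Let $\mathcal F$ be a finite family of rewards with values in $[0,1]$, and let $n\in[T]$. For a large enough universal constant $C$, set
\[
\iota=\ln\big(7K^m|\mathcal F|T^5\big),\qquad \varepsilon_n=C(\log T)^{3/2}\sqrt{m\iota/n}.
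\]
From $n-1$ contexts one can compute numbers $\hat G(r)\in[0,1]$ and policies $\pi_r$ such that, with probability at least $1-1/T$, every $r\in\mathcal F$ has the following two properties.
\begin{enumerate}
\item[(i)] $\hat G(r)\ge G(r)-\varepsilon_n$.
\item[(ii)] For every starting state and every $L$, the expected reward of $\pi_r$ over $L$ fresh contexts is at least $L(\hat G(r)-\varepsilon_n)-9m$.
\end{enumerate}
\end{proposition}

\subsection{Estimation}

For $\theta\in\R^d$, let $r_\theta$ be the reward $\ip{\phi}{\theta}$ clipped to $[-22,22]$. Let $\mathcal N$ be a $(1/T)$-net of $T^2\mathcal B_d$ with at most $(3T^3)^d$ points. We apply Proposition~\ref{prop:library} to the rewards $(r_\theta+22)/44$ for $\theta\in\mathcal N$, and undo the scaling. Each $\theta\in\R^d$ inherits an estimate $\hat G(\theta)$ and a policy $\pi_\theta$ from its nearest point in $\mathcal N$. Set
\[
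\beta^2=8\ln\big(6T\min\{K^{m+1},5^d\}\big),\qquad L=\big\lceil\sqrt{mT/d}\,\big\rceil .
\]

\paragraph{The learner.}
Round $T$ up so that $T+1$ is a power of two. Start from $\hat\theta=0$, and play phases of lengths $n=1,2,4,\dots$ as follows.
\begin{enumerate}
\item Compute $\hat G$ and the $\pi_\theta$ from the $n-1$ contexts seen so far. Set $V=\beta^2I_d$.
\item Cut the phase into blocks of $L$ rounds, the last one possibly shorter. At the start of a block, draw $\xi\sim N(0,V^{-1})$ and choose $\theta$ maximizing $\hat G$ over
\[
\mathcal E=\big\{\theta':\|\theta'-\hat\theta-16\xi\|_V\le4\beta\big\}.
\]
Follow $\pi_\theta$ during the block. Then add the block's matrices $\phi_t\phi_t^\top$ to $V$.
\item At the end of the phase, replace $\hat\theta$ by $V^{-1}\sum_t\phi_ty_t$, where the sum is over the phase.
\end{enumerate}
The maximum exists because $\hat G$ takes finitely many values. The rewards of a phase are not used until it ends, so its features are independent of its noise. When $m\log K$ is small compared with $d$, the set $\mathcal E$ need not contain $\theta^*$. Its random center supplies the missing optimism on average.

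\begin{theorem}\label{thm:upper}
For every $\mathcal C$, $\nu$, $\phi$ and $\theta^*$, the learner satisfies
\[
\OPT-\E\sum_{t=1}^Ty_t=O\Big(\Big(\sqrt{dT\min\{d,m\log K\}}+m\sqrt{T\log K}\Big)\log^3T\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:lbm}
In model \eqref{eq:lbm} with i.i.d.\ action sets of size at most $K$, regret $O((m+1)^{\gamma^+}\rate\log^3T)$ is achievable. With arbitrary i.i.d.\ random compact subsets of $\mathcal B_d$, one can achieve
\[
\tilde O\big((m+1)^{\gamma^+}(d+m\sqrt d)\sqrt T\big),
\]
where the hidden factor is polylogarithmic in $T(1+m|\gamma|)$.
\end{corollary}

\begin{proof}
The first claim follows from Example~\ref{ex:lbm}. For the second, replace each action set by a measurably chosen $\delta$-net with at most $(3/\delta)^d$ points. The map $x\mapsto x^\gamma$ is $|\gamma|R$-Lipschitz on $[1,m+1]$, and the corresponding map on symmetric matrices has the same Lipschitz constant in Frobenius norm. Rounding the actions of a policy thus changes each reward by at most $R\delta(1+2m|\gamma|)$. Take $1/\delta=T(1+2m|\gamma|)$.
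\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $T\ge\max\{d^2,2m^2\log K\}$. There is a map $\phi$ on a finite context space such that every learner has regret $\Omega(\rate)$ for some $(\nu,\theta^*)$, under standard Gaussian noise. The lower bound $\Omega(m\sqrt{T\log K})$ holds even for $d=1$, with $\theta^*$ known and no noise.
\end{theorem}

\begin{proof}
We give one construction for each term of \eqref{eq:rate}. They share the following structure, with integers $n,p,q$ such that $2^q\le K$. Each context contains a \emph{type} $i_t$, uniform in $[n]$. An action is a vector $\sigma_t\in\{\pm1\}^q$, and spare actions are duplicates. The memory is initially empty. Let $X_t$ be the $n\times q$ matrix whose row $i$ is the action played at the last round of type $i$ in $[t-p,t-1]$, or zero if there is no such round. The environment is indexed by a uniformly random $v\in\{\pm1\}^{n\times q}$, with rows $v_i$. We will check two properties.
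\begin{itemize}
\item[(a)] The expected total reward of every policy is $\sum_s\omega_s\E\ip{\sigma_s}{v_{i_s}}$, for fixed weights $\omega_s\ge0$.
\item[(b)] Given $i_s$, flipping one entry of $v$ changes the law of the observations available at round $s$ by at most $1/2$ in Kullback--Leibler divergence.
\end{itemize}
By (a), playing $v_{i_s}$ is optimal. By (b) and Pinsker's inequality, each coordinate of $\sigma_s$ is wrong with probability at least $1/4$. The regret averaged over $v$ is thus at least $\frac q2\sum_s\omega_s$.

\emph{Unknown rewards.} This is a version with memory of the usual hypercube construction, see \cite{zhang}. Take $q=\min\{d,\lfloor\log K\rfloor\}$, $n=\lfloor d/q\rfloor$ and $p=\min\{m,n\}$. Let $\phi_t=X_t/\sqrt{pq}$ and $\theta^*=\Delta v$, with $\Delta=\frac12\sqrt{nq/T}$. Both vectors lie in $\mathcal B_d$. For $a\in[p]$, the action $\sigma_s$ is still in $X_{s+a}$ with probability $(1-1/n)^{a-1}\ge1/e$. This gives (a), with $\omega_s\ge\Delta\sqrt{p/q}/e$ for $s\le T-m$. A given row of $X_t$ is nonzero with probability at most $p/n$. The divergence in (b) is therefore at most $T\cdot\frac pn\cdot\frac{2\Delta^2}{pq}=\frac12$. The regret is $\Omega(\sqrt{T\cdot nq\cdot pq})$, where $nq\ge d/2$ and $pq\ge\frac12\min\{d,m\log K\}$.

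\emph{Unknown contexts.} Take $q=\lfloor\log K\rfloor$, $n=p=\lceil m/2\rceil$ and $\Delta=\frac n4\sqrt{q/T}\le\frac14$. With probability $1/n$, and independently of its type, a context also carries a \emph{query} $(i,l,\varsigma)$. Here $(i,l)$ is uniform in $[n]\times[q]$, and $\varsigma$ is a sign with mean $\Delta v_{il}$. If the last query in $[t-n+1,t]$ is $(i,l,\varsigma)$ and came at round $\tau$, the mean reward at round $t$ is $\varsigma X_\tau(i,l)$. If there is no such query, it is zero. This reward has memory $2n-1\le m$. We take it as $\phi_t$, with $\theta^*=1$.

The action $\sigma_s$ determines the reward at round $s+a+b$ when three events occur: it is still in $X_{s+a}$, its row is queried at round $s+a$, and the next $b$ rounds have no query. This gives (a), and for $s\le T-m$,
\[
\omega_s=\frac{\Delta}{q}\sum_{a=1}^n\sum_{b=0}^{n-1}\frac{(1-1/n)^{a-1+b}}{n^2}\ge\frac{\Delta}{q}\Big(1-\frac1e\Big)^2 .
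\]
Only the contexts carry information on $v$. The divergence in (b) is therefore at most $3\Delta^2T/(n^2q)\le1/2$. The regret is $\Omega(\Delta T)=\Omega(m\sqrt{T\log K})$.
\end{proof}

These constructions use the freedom of a general memory map. The matrix in \eqref{eq:lbm} is much more rigid, and it ignores the order of the actions in the window. It can nevertheless force the same regret.

\begin{theorem}\label{thm:rotting}
There is a universal $m_0$ with the following property. Let $m\ge m_0$, $d\ge2m$ and $6\log T\le\log K\le T/m^2$. For every sufficiently negative $\gamma$, every learner has regret $\Omega(m\sqrt{T\log K})$ in model \eqref{eq:lbm}, for some law on action sets of size at most $K$. This holds with $m$, $\gamma$ and $\theta^*$ known, and with no noise.
\end{theorem}

For $d=2m$, this matches Corollary~\ref{cor:lbm} up to powers of $\log T$. Taking $m=m_0$ and $\log K=\lfloor T/m^2\rfloor$ gives linear regret in constant dimension. Some dependence on $|\gamma|$ is thus necessary in the second claim of Corollary~\ref{cor:lbm}, even for rotting rewards.

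\section{Algorithms}

The planner is defined on a possibly infinite state space, but each decision requires only a finite computation. By \eqref{eq:tree} and \eqref{eq:update}, the value $h(s)$ depends only on the states obtained from $s$ by appending sampled contexts. There are at most $(m+1)(TK)^m$ of them, and the recursion can be tabulated on this set. The learner repeats the computation for each point of $\mathcal N$. It accesses $\mathcal C$ only by evaluating $\phi$ on observed contexts. Its running time is polynomial in $T$ and $K$ for fixed $m$ and $d$, and exponential in $m$ and $d$.

\section{Conclusions and open problems}

We determined the minimax regret of contextual linear bandits with memory up to powers of $\log T$. Unlike for a fixed action set, the memory size multiplies $\sqrt T$. Our lower bound within \eqref{eq:lbm} uses a large $|\gamma|$, and the exact rate for a fixed exponent such as $\gamma=\pm1$ remains open. Other directions are adaptation to an unknown memory size in the contextual model, and faster planners for structured memory maps.

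\appendix
\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:hindsight}}

Call a round open if action $1$ is available, and closed otherwise. Action $1$ pays $1$ after a $0$, and $1/4$ after a $1$. The total reward splits over the maximal runs of open rounds.

For $t\le T-4$, rounds $t,t+1,t+2$ are closed, open, open with probability $1/8$. Suppose that the policy plays $1$ in both open rounds. With conditional probability $1/4$ the run has length three, and the policy earns at most $3/2$ instead of $2$. Suppose that it does not. With conditional probability $1/2$ the run has length two, and the policy earns at most $1$ instead of $5/4$. In both cases the conditional expected loss on this run is at least $1/8$. Summing over $t$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:gain}}

Playing the same actions on the same contexts merges any two states within $m$ rounds. Hence $\sup W_n-\inf W_n\le mD$. The sequence $\inf W_n$ is superadditive, and $\sup W_n$ is subadditive. By Fekete's lemma they have a common growth rate $G(r)$, and $\inf W_n\le nG(r)\le\sup W_n$. This proves (i).

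For (ii), pick $N\ge1$ with $W_N\ge Ng$, and let $h^\circ=\max_{0\le i<N}(W_i-ig)$. The oscillation of $h^\circ$ is at most $mD$, and
\[
\T h^\circ\ge g+\max_{1\le i\le N}(W_i-ig)\ge g+h^\circ .
\]
It remains to subtract $\sup h^\circ$. For (iii), note that from round $m+1$ on, the expected values of $r$ and $r'$ under any policy differ by at most $\E\max|r-r'|$. \qed

\subsection{Proof of Proposition~\ref{prop:planner}}

Since $2m/u=J/4$ is an integer, $U_j$ takes values in $[-2m,0]$. For $a\le b$, both $U_a-U_b$ and $\Psi_a-\Psi_b$ take values in $[0,(b-a)u]$. We also have $u\le\lambda\le1/2$. We say that $s$ is \emph{kept} at step $j$ if $U_{j+1}(s)=U_j(s)$. The symbol $\E_c$ integrates over a fresh context, with the sample held fixed.

\paragraph{Step 1: concentration.}
For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$ and $e^{-x+x^2}\le1-x+3x^2$. Let $x_1,\dots,x_w$ be independent copies of a variable $x$ with values in $[-1/2,1/2]$. By Markov's inequality, with probability at least $1-2e^{-\iota}$,
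\[
w\,\E x-3w\,\E x^2-\iota\le\sum_i(x_i-x_i^2)\le w\,\E x+\iota .
\]
The functions $U_{j-w}$ and $U_j$ do not depend on $\mathcal D_j$. We may therefore apply this to $x=\lambda(Z-z)/(wu)$ in \eqref{eq:tree}. Multiplying by $u/\lambda$ and using $u\iota/\lambda=\lambda$, we obtain
\[
0\le(\hat T_j-\T U_j)(s)-(\hat T_{j-w}-\T U_{j-w})(s)\le2\lambda+\frac{3\lambda\,\E_c(Z-z)^2}{wu}.
\]
By Hoeffding's inequality, $0\le(\hat T_0-\T U_0)(s)\le2\lambda$ with probability at least $1-2e^{-\iota}$. Call $s$ \emph{valid} if these $J$ two-sided bounds all hold. A fixed state is valid with probability at least $1-2Je^{-\iota}$. Define
\[
\mathsf v_{\ell,j}(s)=\frac1{2^\ell u}\,\E_c\Big((\Psi_{j_{\ell+1}}-\Psi_{j_\ell})(s,c)-(U_{j_{\ell+1}}-U_{j_\ell})(s)\Big)^2 .
\]
Summing along the binary expansion of $j$ gives, for valid $s$ and all $j<J$,
\begin{equation}\label{eq:valid}
\T U_j(s)\le\hat T_j(s)\le\T U_j(s)+2\lambda(\Lambda+1)+3\lambda\sum_{\ell<\Lambda}\mathsf v_{\ell,j}(s).
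\end{equation}

\paragraph{Step 2: an invariant.}
For valid $s$ and all $j$, we claim that
\begin{equation}\label{eq:inv}
\T U_j(s)\le U_j(s)+2 .
\end{equation}
This is clear for $j=0$. Since $\T U_{j+1}\le\T U_j$, it is preserved when $s$ is kept. Otherwise, $\T U_{j+1}(s)\le\hat T_j(s)<U_{j+1}(s)+u+g\le U_{j+1}(s)+2$.

\paragraph{Step 3: the corrections absorb the variance.}
Let $s$ be valid, let $c\mapsto k(c)$ be any decision rule, and let $s'=s\oplus(c,k(c))$. We claim that
\begin{equation}\label{eq:lyap}
\mathsf v_{\ell,j}(s)\le\Phi_{\ell,j}(s)-\E_c\Phi_{\ell,j}(s')+4 .
\end{equation}
Write $a=j_{\ell+1}$, $b=j_\ell$ and $\rho=2^\ell u$. The quantities
\[
Z=(\Psi_a-\Psi_b)(s,c),\qquad z=(U_a-U_b)(s),\qquad z'=(U_a-U_b)(s')
\]
lie in $[0,\rho]$. By \eqref{eq:inv} for $U_b$, we have $z-\E_cZ\le U_a(s)-\T U_a(s)+2$. The right-hand side is nonnegative by \eqref{eq:inv} for $U_a$. Therefore
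\[
2z(z-\E_cZ)\le2\rho\big(U_a(s)-\T U_a(s)+2\big).
\]
Since $r\ge0$, we have $\Psi_b(s,c)\ge U_b(s')$ and $\Psi_a(s,c)\ge U_a(s')$. Hence $Z-z'\le\Psi_a(s,c)-U_a(s')$, again with a nonnegative right-hand side. Therefore
\[
\E_cZ^2\le\E_c(z')^2+2\rho\big(\T U_a(s)-\E_cU_a(s')\big).
\]
Substituting both bounds in $\E_c(Z-z)^2=\E_cZ^2-z^2+2z(z-\E_cZ)$ and dividing by $\rho$ proves \eqref{eq:lyap}.

Let $g'=g\,\ind\{s\text{ is not flagged}\}$, and suppose that $s$ is kept at step $j$. Then $U_j(s)+g'\le\hat T_j(s)$. Indeed, either $\hat T_j(s)\ge U_j(s)+g$, or else $s$ is flagged and $U_j(s)=-2m\le\T U_j(s)\le\hat T_j(s)$. Let $k(c)$ be greedy for $U_j$. Then \eqref{eq:valid} and \eqref{eq:lyap} give
\begin{equation}\label{eq:sub}
F_j(s)+g'\le\E_c\big[r(s,c,k(c))+F_j(s')\big]+2\lambda(\Lambda+1)+12\lambda\Lambda\le\T h(s)+16\lambda\Lambda .
\end{equation}

\paragraph{Step 4: choosing the step.}
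This step holds for every state. If $2^\ell$ does not divide $j$, then $\Phi_{\ell,j}=\Phi_{\ell,j-1}$. Otherwise these functions differ by at most $5\cdot2^\ell u$, and $j_\ell-(j-1)_\ell=2^\ell$. Thus $\Phi_{\ell,j}+5uj_\ell$ is nondecreasing in $j$, and
\begin{equation}\label{eq:inc}
F_j(s)\le F_{j-1}(s)+u\,\ind\{s\text{ is kept at step }j-1\}.
\end{equation}
As $F_0=0$, this gives $0\le h\le Ju=8m$. Moreover, $\Phi_{\ell,j}\le0$ and $15\lambda\Lambda\le1/2$. Hence $F_j\ge-2m+ju/2\ge0$ for $j\ge J/2$.

We claim that $s$ is kept at some step $j<J$ with $h(s)\le F_j(s)+u$. If $h(s)>0$, take the step just before the first maximizer of $F_j(s)$, and use \eqref{eq:inc}. If $h(s)=0$, take any $j\ge J/2$ at which $s$ is kept. Such a step exists because $U_j(s)$ decreases at most $J/4$ times. Together with \eqref{eq:sub} and $u\le\lambda$, the claim proves (i).

\paragraph{Step 5: feasible targets.}
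Suppose that $g+u<G(r)$. Lemma~\ref{lem:gain} provides $h^\circ$ with values in $[-m,0]$ and $\T h^\circ\ge h^\circ+g+u$. Let $P$ be the transition kernel of its greedy policy. Neither object depends on the sample. Let $D_j=(h^\circ-U_j)^+$, which lies in $[0,2m]$ and vanishes for $j=0$. If $s$ is valid and not kept at step $j$, then
\[
U_{j+1}(s)>\T U_j(s)-g-u\ge\T h^\circ(s)-PD_j(s)-g-u\ge h^\circ(s)-PD_j(s).
\]
So $D_{j+1}\le\max\{D_j,PD_j\}$ on valid states. By induction, $D_j\le2m\sum_{i<j}P^i\,\ind\{\text{invalid}\}$ everywhere. Fubini's theorem gives $\E D_J(s)\le4mJ^2e^{-\iota}$. A flagged state has $D_J(s)\ge m$, so (ii) follows from Markov's inequality. \qed

\subsection{Proof of Proposition~\ref{prop:library}}

If $\varepsilon_n\ge1$, take $\hat G=0$ and arbitrary policies. Otherwise, let $J$ be the largest power of two with $J\log T\le n/4$. For $C$ large enough, $J\ge2$ and $17\lambda\Lambda\le\varepsilon_n/4$. Run the planner for each $r\in\mathcal F$ and each target $g\in u\mathbb Z\cap[0,1]$. There are at most $J$ targets. All runs use the same sample of at most $n/4$ contexts.

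A \emph{window} is a tuple of $m$ contexts. For a given run, call it flagged if one of its $K^m$ states is flagged. Call it \emph{bad} if one of them violates the inequality of Proposition~\ref{prop:planner}(i). Form $n'=\lfloor n/(2m)\rfloor$ independent test windows from the unused contexts. Accept $g$ for $r$ if no test window is flagged. Let $\hat G(r)$ be the largest accepted target, and let $\pi_r$ be greedy for the corresponding $h$. If no target is accepted, take $\hat G(r)=0$ and any policy.

Consider the following three events.
\begin{itemize}
\item In some run, the bad windows have $\nu^m$-measure above $T^{-2}$. By Fubini's theorem and Markov's inequality, this has probability at most $|\mathcal F|J\cdot T^2\cdot2JK^me^{-\iota}$.
\item For some $r$, the largest target with $g+u<G(r)$ exists and is rejected. This has probability at most $|\mathcal F|\,n'K^m\cdot4J^2e^{-\iota}$.
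\item Some accepted run has flagged windows of measure above $\iota/n'$. This has probability at most $|\mathcal F|Je^{-\iota}$.
\end{itemize}
These probabilities sum to at most $7T^4K^m|\mathcal F|e^{-\iota}=1/T$. Suppose that none of the events occurs. Then $\hat G(r)\ge G(r)-2u$, which proves (i).

Claim (ii) is trivial if no target is accepted. Otherwise, run $\pi_r$ on fresh contexts. For $t>m$, the window of $s_t$ has law $\nu^m$. The expected reward at round $t$ is therefore
\[
\E\big[\T h(s_t)-h(s_{t+1})\big]\ge\E\big[h(s_t)-h(s_{t+1})\big]+\hat G(r)-17\lambda\Lambda-\frac{\iota}{n'}-\frac{8m+1}{T^2}.
\]
For $C$ large enough, the last three terms total at most $\varepsilon_n$. Summing over $m<t\le L$ and using $0\le h\le8m$ proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume that $d,m\le T$, since otherwise the bound is trivial. Note that $\sqrt{dmT}\le\rate$. Let $G(\theta)$ be the number given by Lemma~\ref{lem:gain} for the unclipped reward $\ip{\phi}{\theta}$. It is a limit of suprema of $1$-Lipschitz linear functions of $\theta$, so it is convex and $1$-Lipschitz. Write $G^*=G(\theta^*)$. By Lemma~\ref{lem:gain}(i), it suffices to bound $TG^*-\E\sum_ty_t$, and rounding up the horizon decreases this quantity by at most $2m$.

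Fix a phase of length $n$. Let $\hat\theta$ and $\hat\theta'$ be the estimates at its start and its end, with errors $e=\hat\theta-\theta^*$ and $e'=\hat\theta'-\theta^*$. Let $\bar V$ be its final matrix. Then
\begin{equation}\label{eq:error}
e'=\zeta'-\beta^2\bar V^{-1}\theta^*,\qquad\zeta'=\bar V^{-1}\sum_t\phi_t\eta_t,\qquad\|\beta^2\bar V^{-1}\theta^*\|_{\bar V}\le\beta .
\end{equation}
Similarly, $\hat\theta$ is the sum of a vector of norm at most $1$ and the noise term $\zeta$ of the previous phase. In the first phase, $\zeta=0$.

\paragraph{Step 1: clipping is negligible.}
Let $V\succeq\beta^2I_d$, and let $\mathcal X\subset\mathcal B_d$ have at most $K^{m+1}$ points. Let $\chi$ be a random vector such that each $\ip{x}{\chi}$ is $\|x\|_{V^{-1}}$-sub-Gaussian. Let $Y$ be the maximum of $|\ip{x}{\chi}|/\|x\|_{V^{-1}}$ over $\mathcal X$, with $0/0=0$. A union bound over $\mathcal X$, or over a $1/2$-net of the sphere, gives
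\[
\mathbb P(Y>y)\le2\min\{K^{m+1},5^d\}\,e^{-y^2/8}.
\]
Hence $\E(Y-\beta)^+\le1/T$, and for all $x\in\mathcal X$,
\begin{equation}\label{eq:conc}
|\ip{x}{\chi}|\le\beta\|x\|_{V^{-1}}+(Y-\beta)^+\le1+(Y-\beta)^+ .
\end{equation}

Let $\mathcal X$ be the set of features compatible with $m+1$ given contexts. These may be the actual contexts $c_{t-m},\dots,c_t$ or independent ones. Inequality \eqref{eq:conc} applies to the perturbation $\xi$ of a block, conditionally on its matrix $V$ and on all contexts. It also applies to $\zeta$, with the final matrix of the previous phase, conditionally on all sources of randomness except the noise of that phase. Every point of $\mathcal E$ is within distance $5$ of $\zeta+16\xi$. Therefore
\begin{equation}\label{eq:clip}
\E\sup_{\theta'\in\mathcal E}\max_{x\in\mathcal X}\big(|\ip{x}{\theta'}|-22\big)^+\le17/T .
\end{equation}
Moreover, $\E\|\zeta\|$ and $\E\|\xi\|$ are at most $\sqrt d$. So $\mathcal E\subset T^2\mathcal B_d$, except with probability $O(1/T)$.

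\paragraph{Step 2: the cost of a phase.}
Consider a block of length $L'\le L$, with chosen parameter $\theta$. Suppose that $\mathcal E\subset T^2\mathcal B_d$ and that the event of Proposition~\ref{prop:library} holds. Both conditions are determined at the start of the block. The conditional expectation of the total clipped reward $r_\theta$ over the block is then at least
\[
L'\hat G(\theta)-O(L'\varepsilon_n+m)\ge L'\sup_{\theta'\in\mathcal E}G(r_{\theta'})-O(L'\varepsilon_n+m).
\]
The complementary event costs $O(L'/T)$, because clipped rewards are bounded. We remove the clipping on both sides with \eqref{eq:clip} and Lemma~\ref{lem:gain}(iii). This gives
\begin{equation}\label{eq:block}
L'\,\E\sup_{\theta'\in\mathcal E}G(\theta')\le\E\sum_{t\in\text{block}}\ip{\phi_t}{\theta}+O(L'\varepsilon_n+m).
\end{equation}
By \eqref{eq:conc}, we have $\E\ip{\phi_t}{\theta-\hat\theta}\le20\beta\,\E\|\phi_t\|_{V^{-1}}+16/T$, where $V$ is the matrix at the start of the block.

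Let $\kappa$ be the factor by which a block multiplies $\det V$. Over the phase, the numbers $\log\kappa$ sum to at most $d\log(1+T)$. A block with $\kappa>2$ contributes at most $L$ to $\sum_t\beta\|\phi_t\|_{V^{-1}}$. In any other block, $\sum_t\|\phi_t\|^2_{V^{-1}}\le\kappa-1\le\log\kappa$. By the Cauchy--Schwarz inequality,
\[
\sum_{t\in\text{phase}}\beta\|\phi_t\|_{V^{-1}}\le Ld\log(1+T)+\beta\sqrt{dT\log(1+T)}=O(\rate\log T).
\]
There are at most $T/L+1$ blocks, and $m(T/L+1)=O(\rate)$. Since $\iota=O(m\log K+d\log T)$, we also have $n\varepsilon_n=O(\rate\log^2T)$. Let $\bar\phi$ be the average of $\phi_t$ over the phase. Summing \eqref{eq:block} gives
\begin{equation}\label{eq:phase}
\sum_{\text{blocks}}L'\,\E\sup_{\mathcal E}G\le n\,\E\ip{\bar\phi}{\hat\theta}+O(\rate\log^2T).
\end{equation}

\paragraph{Step 3: the perturbations dominate the next error.}
Let $\eta$ be centered and $1$-sub-Gaussian, let $N$ be standard Gaussian, and let $a\ge0$. Using $x^+\le e^{\mu x}/(e\mu)$ with $\mu=a+1$, we get
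\[
\E(\eta-a)^+\le e^{-1/2}e^{-a^2/2}\le\frac{2e^{-a^2/16}}{\sqrt{2\pi}}\le\frac{4}{\sqrt{2\pi}}\int_0^\infty y\,e^{-(y+a/4)^2/2}\,dy=\E(4N-a)^+ .
\]
The same holds for $-\eta$, and both $\eta$ and $4N$ have mean zero. Hence $\E f(\eta)\le\E f(4N)$ for every convex $f$.

Condition on all sources of randomness except the noise of the current phase. This fixes $\hat\theta$ and all the features of the phase. In \eqref{eq:error}, replace the $\eta_t$ one at a time by independent copies of $4N$. This can only increase the mean of $G(\hat\theta\pm4e')$. The noise part of $\pm4e'$ becomes a centered Gaussian vector with covariance at most $16^2\bar V^{-1}$.

The matrix $V$ of any block satisfies $V\preceq\bar V$. By convexity, raising the covariance to $16^2V^{-1}$ increases the mean again. The remaining part of $\pm4e'$ has $V$-norm at most $4\beta$. The conditional mean of $G(\hat\theta\pm4e')$ is thus at most
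\[
\int\sup_{\|b\|_V\le4\beta}G(\hat\theta+16x+b)\;N(0,V^{-1})(dx).
\]
The expectation of this integral is $\E\sup_{\mathcal E}G$ for that block. With \eqref{eq:phase}, we obtain
\begin{equation}\label{eq:opt}
\max_\pm\E\,G(\hat\theta\pm4e')\le\E\ip{\bar\phi}{\hat\theta}+\delta,\qquad\text{where }n\delta=O(\rate\log^2T).
\end{equation}

\paragraph{Step 4: telescoping.}
Let $\Delta=G^*-\E\ip{\bar\phi}{\theta^*}$ and $\Gamma=\max_\pm\E\,G(\theta^*\pm3e)-G^*$. Define $\Gamma'$ in the same way from $e'$. Both $\Gamma$ and $\Gamma'$ are nonnegative by convexity.

Apply Lemma~\ref{lem:gain}(i) at the start of the phase, with parameter $\theta^*+3e$. This gives $\E\ip{\bar\phi}{\theta^*+3e}\le G^*+\Gamma+O(m\sqrt d/n)$. After enlarging $\delta$ by $O(\rate/n)$, it reads
\[
3\,\E\ip{\bar\phi}{e}\le\Delta+\Gamma+\delta .
\]
Now use the identity $\theta^*\pm3e'=\frac34(\hat\theta\pm4e')+\frac14(\theta^*-3e)$. By convexity and \eqref{eq:opt},
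\[
4\Gamma'\le3\big(-\Delta+\E\ip{\bar\phi}{e}+\delta\big)+\Gamma\le-2\Delta+2\Gamma+4\delta .
\]
Thus $n\Delta\le n\Gamma-2n\Gamma'+2n\delta$. The next phase has length $2n$ and starts from $\Gamma'$, so the first two terms telescope. The first phase has $n\Gamma\le3$, and there are $\log(T+1)$ phases. Hence $\sum n\Delta=O(\rate\log^3T)$. \qed

\subsection{Proof of Theorem~\ref{thm:rotting}}

As $\gamma\to-\infty$, the memory matrix tends to the orthogonal projection onto the complement of the span of the last $m$ actions. We use this to build a lock that opens when two actions in memory carry the same label.

\paragraph{Actions.}
Let $n=\lfloor m/3\rfloor$ and $q=\lfloor\log(K/T^3)\rfloor\ge\frac13\log K$. We work in an orthogonal sum $\R^n\oplus\R e_0\oplus\R^m\subset\R^d$, where $e_0$ is a unit vector. In the first summand, let $\theta^*=\mathbf 1/\sqrt n$ and $f_j=e_j-\mathbf 1/n$.

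A \emph{label} is a triple $\chi=(i,\sigma,N)\in[m]\times\{\pm1\}^q\times[T^3]$, and $N$ is its \emph{tag}. Choose vectors $w_\chi$ of norm $1/2$ in the last summand, such that any $m$ of them are linearly independent. For a small $\delta>0$, the nonzero actions are
\[
\text{\emph{harvests} }\ b_j=\tfrac12\big(f_j+\theta^*/n+e_0\big),\ j\in[n],\qquad
\text{\emph{commits} }\ w_\chi,\qquad
\text{\emph{keys} }\ w_\chi+\delta e_0 .
\]
The memory is \emph{open} if it holds a commit and a key with the same label, and \emph{closed} otherwise.

\paragraph{Limit rewards.}
Let $\gamma\to-\infty$ and then $\delta\to0$. If the memory is open, its span is generated by its harvests, its vectors $w_\chi$, and $e_0$. If it is closed, its distinct nonzero vectors converge to a linearly independent family, so the projection converges as well. In the limit, only harvests have a nonzero reward. The reward of $b_j$ is $\ip{\Pi b_j}{\theta^*}$, where $\Pi$ projects away the harvests in memory, and also $e_0$ if the memory is open. We need two facts.
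\begin{itemize}
\item If the memory is closed, $\Pi b_j$ lies in the span of the harvests. This span is orthogonal to $\theta^*-e_0/n$. The reward is therefore at most $1/n$ in absolute value.
\item Suppose that the memory is open and holds all harvests except $b_j$. Since $\ip{f_i+\theta^*/n}{f_j+\theta^*}=\ind\{i=j\}$, the restriction of $\Pi$ to the first two summands projects onto $f_j+\theta^*$. The reward of $b_j$ is $1/(2\|f_j+\theta^*\|^2)\ge1/4$.
\end{itemize}
There are finitely many actions. For a small enough $\delta$ and all sufficiently negative $\gamma$, every reward is thus within $1/T$ of its limit. We use the limit rewards from now on, at a total cost $O(1)$.

\paragraph{An auxiliary problem.}
For $\alpha\le1/m^2$, consider the following problem without labels. The context is a lag $a\in[m]$, each with probability $\alpha$, or else it is blank. The player may always idle, commit, or play a harvest. On seeing lag $a$, it may also \emph{answer} the action played $a$ rounds earlier. The memory is open if it holds a commit and an answer to that commit. Rewards are the limit rewards above. Let $\Val(\alpha)$ be the optimal value over $T$ rounds.

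An open memory requires a nonblank context in the last $m$ rounds. Hence $\Val(\alpha)\le T/n+m^2\alpha T$.

For $\alpha=1/m^2$, repeat the following cycle of length $m+1$. Commit $n$ times, spend $n$ rounds answering when possible, play $b_1,\dots,b_n$, and idle for the remaining rounds. With probability at least $1-e^{-n^2/m^2}$, a commit of the current cycle is answered. From the second cycle on, the $n$ harvests then earn at least $n/4$ in total, and in any case they earn at least $-1$. Hence $\Val(1/m^2)\ge c_0T$ for a universal $c_0\in(0,1)$, once $m_0$ is large enough.

Fix $\Delta\in(0,1/2]$. The sequence $(1+\Delta)^{-k}/m^2$ falls below $c_0/(4m^2)$ within $O(1/\Delta)$ steps. There, $\Val$ is at most $c_0T/2$ if $m_0$ is large enough. So there are a universal $c_1>0$ and some $\alpha$ with $(1+\Delta)\alpha\le1/m^2$ such that
\begin{equation}\label{eq:slope}
\Val\big((1+\Delta)\alpha\big)-\Val(\alpha)\ge c_1\Delta T .
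\end{equation}
We take $\Delta=c_2m\sqrt{q/T}$ with $c_2=\min\{1/2,c_1/14\}$, and fix this $\alpha$.

\paragraph{Contexts.}
Let $v\in\{\pm1\}^{m\times q}$. Each context has a uniform tag $N_t\in[T^3]$. Independently, with probability $p=2m\alpha\le2/m$, it has a query $(i,l,\varsigma)$. Here $(i,l)$ is uniform in $[m]\times[q]$, and $\varsigma$ is a sign with mean $\Delta v_{il}$.

The action set contains $0$, all harvests, and all commits with tag $N_t$. If there is a query, it also contains the keys with labels $(i,\sigma,N)$, for all $N$ and all $\sigma$ with $\sigma_l=\varsigma$. Its size is at most $2^qT^3\le K$.

We read a key as an answer to the most recent commit in memory with the same label, and as idling if there is none. Except with probability $mT/T^3\le1/T$, no $N_t$ equals the tag of an action then in memory. In that case, no key is matched by a later commit while it is in memory, so the real and auxiliary rewards agree. The exceptional event changes expected rewards by $O(1)$.

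\paragraph{The benchmark.}
A policy that knows $v$ can proceed as follows. Whenever it commits at round $t$, it uses the label $(i,v_i,N_t)$ with $i\equiv t\pmod m$. It reads a query with $\varsigma=v_{il}$ as the lag $a\equiv t-i\pmod m$, and any other context as blank. Each lag then has probability $(1+\Delta)\alpha$. If a commit was played at that lag, its key is available. The policy can thus simulate the auxiliary problem, and
\begin{equation}\label{eq:bench}
\OPT\ge\Val\big((1+\Delta)\alpha\big)-O(1).
\end{equation}

\paragraph{The learner.}
Draw $v$ uniformly, and evaluate the learner's actions with the optimal action values of the auxiliary problem with parameter $\alpha$. At round $t$, let $Q_t$ be the best value among the actions that are always available. Let $D_{t,a}$ be the positive part of the extra value of answering lag $a$. By Lemma~\ref{lem:gain}(i), $D_{t,a}\le2m+2$. The optimal value of the current state is $Q_t+\alpha\sum_aD_{t,a}$.

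The learner's action has value at most $Q_t+M_t$. Here $M_t$ is the largest $D_{t,a}$ among the commits in memory whose key is available, or zero if there are none. If $\varsigma$ were unbiased, each of these keys would be available with probability $p/(2m)=\alpha$. The conditional mean of $M_t$ would then be at most $\alpha\sum_aD_{t,a}$.

The actual law of the context given the past is close to the unbiased law. Their total variation distance is $p\Delta/2$ times the average of $|\E[v_{il}\mid c_1,\dots,c_{t-1}]|$ over $(i,l)$. Flipping $v_{il}$ changes the law of all contexts by at most $3\Delta^2pT/(mq)\le6c_2^2$ in Kullback--Leibler divergence. By Pinsker's inequality and convexity of the divergence,
\[
\E\big|\E[v_{il}\mid c_1,\dots,c_{t-1}]\big|\le\sqrt3\,c_2 .
\]
In expectation, the value of the learner's action thus exceeds the value of its state by at most $(2m+2)\sqrt3\,c_2\Delta/m\le7c_2\Delta$. Summing these Bellman inequalities over $t$ bounds the learner's expected reward by
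\[
\Val(\alpha)+7c_2\Delta T+O(1).
\]
By \eqref{eq:slope} and \eqref{eq:bench}, the regret averaged over $v$ is at least $c_1\Delta T/2-O(1)$. For $m_0$ large enough, this is $\Omega(m\sqrt{T\log K})$. \qed

\end{document}
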